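\documentclass[11pt,a4paper]{article}
\usepackage{fullpage}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{tikz}
\usepackage[colorlinks=true]{hyperref}

\newtheorem{theorem}{Theorem}
\newcommand{\NP}{\textsf{NP}}
\newcommand{\W}{\textsf{W[1]}}
\newcommand{\proofparagraph}[1]{\smallskip\emph{#1}\hspace{0.15cm}}

\title{Jump Stability in Network Allocation Games:\\ A Short Proof of Hardness}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In a network allocation game, agents occupy distinct vertices of a graph, and
each of them cares only about how many agents are next to her. Deligkas, Eiben,
Schierreich, and Voudouris proved that the existence of a \emph{jump stable}
allocation is \NP-complete to decide, even for binary utilities. We give a
short, self-contained proof of this theorem in which all agents but one are
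identical. It rests on one observation: if an agent wants to be alone and cannot
be, then the other agents occupy a dominating set. The same construction yields
\NP-completeness in two cases that were left open, namely single-peaked
utilities, and jumps to adjacent vertices only (for binary or single-peaked
utilities). We also shorten the proof that the decision versions of maximizing
utilitarian, egalitarian, and Nash welfare belong to \W{} when parameterized by
the number of agents.
\end{abstract}

\section{Introduction}\label{sec:intro}

Picture the reading room of a library. All visitors want the seats around them to
be free, except for one, who has come for a chat. He sits down next to somebody,
that person moves to a quiet corner, and he looks for company again. The chase
can stop only when a disturbed reader finds no quiet corner, that is, when every
free seat is next to one of the other visitors. Whether so few people can block
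the whole room is a question about dominating sets.

The room is an instance of the \emph{network allocation games} of Deligkas,
Eiben, Schierreich, and Voudouris~\cite{DESV}. Agents sit on distinct vertices of
a graph, their utilities are determined by how many neighbors they have, and an
allocation is \emph{jump stable} if nobody gains by moving to an empty vertex.
If all utilities are non-decreasing, or all are non-increasing, such an
allocation exists and is easy to find~\cite[Theorem~4]{DESV}. For binary
utilities, its existence is \NP-complete to decide~\cite[Theorem~5]{DESV}.

The latter result, which we regard as the main theorem of~\cite{DESV}, has the
longest proof in that paper, and we know of no other proof of it. The reduction
starts from a restricted exact cover problem. It uses four kinds of agents and
encodes the $j$-th set by a cluster of $12j$ agents. Its correctness takes four
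structural claims and a final counting argument. This leads us to ask:

\begin{quote}
\em Is the chase in the reading room already enough to make jump stability hard?
\end{quote}

\subsection{Our Contribution}

We show that it is. We reprove \cite[Theorem~5]{DESV} by placing identical
\emph{loners} and a single \emph{follower} on the graph from the classroom
reduction of \textsc{3SAT} to \textsc{Dominating Set}
(Theorem~\ref{thm:jump}). Nothing is added to this graph, utilities only
distinguish between having a neighbor and having none, and the only outside fact
we use is the \NP-hardness of \textsc{3SAT}.

The short proof also gives more. The utilities of the loners are non-increasing
and that of the follower is non-decreasing, so a single agent of the opposite
type turns the easy monotone case into a hard one. Moreover, the argument applies
unchanged to single-peaked utilities, for which \cite{DESV} shows only that
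stable allocations may fail to exist.

We then turn to $\ell$-jump stability, where agents may move a distance of at
most $\ell$. In~\cite[Theorem~7]{DESV}, \NP-completeness is shown for $\ell=2$,
and the case $\ell=1$ is left open. By complementing our topology, we obtain
\NP-completeness for every $\ell\ge1$, both for binary and for single-peaked
utilities (Theorem~\ref{thm:local}).

Finally, we revisit the other long proof of~\cite{DESV}, which shows that
reaching a given utilitarian, egalitarian, or Nash welfare is \NP-complete, and
\W-complete with respect to the number of agents~\cite[Theorem~9]{DESV}.
Membership in \W{} is obtained there through Frank--Tardos weight reduction,
approximations of logarithms, and a Turing machine. We replace these by one
existential formula (Theorem~\ref{thm:welfare}).

\subsection{Related Work}

Closest to our work is the reduction of~\cite{DESV}, which builds on one by
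Peters~\cite{Peters} for \emph{anonymous hedonic games}. Hedonic games have no
topology, so the input has to be encoded in the preferences. We encode it in the
graph instead, and this is where the savings come from. The two proofs therefore
have different by-products. The earlier one works on a very special topology,
namely disjoint cliques with a common apex; this restriction is not part of the
theorem, and our proof does not recover it. Ours needs only two distinct utility
functions.

Our ingredients are known, and what we contribute is their combination. One loner
and one follower form the example without a jump stable allocation
in~\cite[Proposition~3]{DESV}. Similar chasing agents appear in \emph{topological
distance games}~\cite{BS}, as the stalkers of Peters and Elkind~\cite{PE}, and as
the guard in the reduction of~\cite{DESV}. The graph with a triangle for every
variable is folklore. Complementing the topology while reversing the utilities is
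borrowed from the proof of~\cite[Theorem~2]{DESV}, where it serves to pass from
increasing to decreasing utilities.

Hardness has been placed in the topology in neighboring models as well. For
\emph{diversity-seeking jump games}, Narayanan, Sabbagh, and
Voudouris~\cite{NSV} reduce from \textsc{Independent Set}, and domination is a
source of hardness in \emph{refugee housing}~\cite{KS}. Both rely on agents that
never move, which our model does not have. For \emph{Schelling games}, Kreisel et
al.~\cite{KBFN} showed how to do without such agents.

\section{The Model}\label{sec:model}

We follow the notation of~\cite{DESV}. A game $\Gamma=(G,N,(u_i)_{i\in N})$ has a
set $N$ of $n$ \emph{agents} and a simple undirected graph $G=(V,E)$ with at
least $n$ vertices, called the \emph{topology}. Agent $i$ has a \emph{utility
function} $u_i$ on $\{0,\dots,n-1\}$, given as a table of non-negative rationals.
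An \emph{allocation} is an injective map $\pi\colon N\to V$; the vertices of
$\pi(N)$ are \emph{occupied} and the others are \emph{empty}. Two agents are
\emph{neighbors} if they occupy adjacent vertices. If $i$ has $t$ neighbors under
$\pi$, we write $u_i(\pi)=u_i(t)$.

A utility function is \emph{binary} if its values lie in $\{0,1\}$. It is
\emph{single-peaked} if it strictly increases up to some point of its domain
(possibly an endpoint) and strictly decreases from there on. It is \emph{linearly
increasing} or \emph{linearly decreasing} if it has the form $b+at$ or $b-at$,
respectively, for integers $a\ge1$ and $b\ge0$.

A set $D\subseteq V$ \emph{dominates} $G$ if every vertex outside $D$ is adjacent
to a vertex of $D$.

\subsection{Stability Notions}

An agent \emph{jumps} by moving to an empty vertex while all others stay put. An
allocation is \emph{jump stable} if no jump strictly increases the utility of the
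jumping agent. It is \emph{$\ell$-jump stable} if this holds for all jumps
between vertices at distance at most $\ell$ in the topology.

\subsection{Efficiency Notions}

The \emph{utilitarian}, \emph{egalitarian}, and \emph{Nash welfare} of $\pi$ are,
respectively, the sum, the minimum, and the product of the values $u_i(\pi)$ over
$i\in N$. They are needed only in Section~\ref{sec:welfare}.

\section{Jump-Based Deviations}\label{sec:jumps}

We begin with the main result. The binary case is \cite[Theorem~5]{DESV}.

\begin{theorem}\label{thm:jump}
Deciding whether a network allocation game has a jump stable allocation is
\NP-complete, even if every utility function is binary. The same holds if every
utility function is single-peaked.
\end{theorem}

\begin{proof}
An allocation is checked by trying every agent on every empty vertex, so the
problem is in \NP. For hardness, we reduce from \textsc{3SAT}~\cite{Karp}. Let
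$\varphi$ be a formula with variables $x_1,\dots,x_k$, where $k\ge1$, and with no
empty clause. The topology $G_\varphi$ has a triangle $\{x_i,\bar x_i,d_i\}$ for
every variable and, for every clause, a vertex adjacent to the literals of that
clause; see Figure~\ref{fig:reduction}. There are $k+1$ agents:
\begin{itemize}
  \item $k$ \emph{loners}, who get utility $1$ if they have no neighbor, and $0$
  otherwise;
  \item one \emph{follower}, who gets utility $0$ if he has no neighbor, and $1$
  otherwise.
\end{itemize}

Suppose that $\varphi$ has a satisfying assignment. Its $k$ true literals are
pairwise non-adjacent and dominate $G_\varphi$. Put one loner on $d_1$, the
follower on the true literal next to her, and the other loners on the other true
literals. Everybody except the loner on $d_1$ has maximum utility, and she has a
neighbor wherever she jumps. Hence, this allocation is jump stable.

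Conversely, consider a jump stable allocation. Some loner has a neighbor:
otherwise the follower has none either, and he gains by jumping next to any
loner, which is possible because $G_\varphi$ has no isolated vertex. Fix a loner
who has a neighbor, and let $D$ be the set of vertices occupied by the other $k$
agents. Her own vertex is adjacent to a vertex of $D$. So is every empty vertex,
or else she would gain by jumping there. Thus, $D$ dominates $G_\varphi$.

Finally, a dominating set $D$ with $|D|\le k$ yields a satisfying assignment.
Since $d_i$ is adjacent only to $x_i$ and $\bar x_i$, the set $D$ meets all $k$
triangles. It therefore consists of exactly one vertex from each triangle. In
particular, it contains no clause vertex, so every clause has a literal in $D$.
Setting $x_i$ to true if and only if $x_i\in D$ satisfies $\varphi$. This
completes the proof for binary utilities.

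\proofparagraph{Single-peaked utilities.}
We used only that the utility of a loner has its unique maximum at $0$, and that
the utility of the follower has its unique minimum at $0$ and a maximum at $1$.
This remains true if the loners have $u(t)=k-t$, and the follower has $u(0)=0$
and $u(t)=k+1-t$ for $1\le t\le k$. Both functions are single-peaked.
\end{proof}

\begin{figure}[tb]
\centering
\begin{tikzpicture}[v/.style={draw,circle,minimum size=7.5mm,inner sep=0pt},
                    lon/.style={v,fill=black!20},
                    fol/.style={v,fill=black,text=white}]
  \node[fol] (p1) at (0,0)      {$x_1$};
  \node[v]   (n1) at (1.4,0)    {$\bar x_1$};
  \node[lon] (d1) at (0.7,1.15) {$d_1$};
  \node[v]   (p2) at (3.2,0)    {$x_2$};
  \node[lon] (n2) at (4.6,0)    {$\bar x_2$};
  \node[v]   (d2) at (3.9,1.15) {$d_2$};
  \node[v]   (p3) at (6.4,0)    {$x_3$};
  \node[lon] (n3) at (7.8,0)    {$\bar x_3$};
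  \node[v]   (d3) at (7.1,1.15) {$d_3$};
  \node[v]   (c1) at (2.6,-2)   {$C_1$};
  \node[v]   (c2) at (5.2,-2)   {$C_2$};
  \foreach \i in {1,2,3} {\draw (p\i) -- (n\i) -- (d\i) -- (p\i);}
  \foreach \w in {p1,p2,p3} {\draw (c1) -- (\w);}
  \foreach \w in {n1,n2,p3} {\draw (c2) -- (\w);}
\end{tikzpicture}
\caption{The topology for the clauses $C_1=x_1\vee x_2\vee x_3$ and
$C_2=\bar x_1\vee\bar x_2\vee x_3$, with a jump stable allocation. The loners are
gray and the follower is black.}
\label{fig:reduction}
\end{figure}

\subsection{Local Jumps}\label{sec:local}

The jumps above may be long. To shorten them, we take two copies of the formula
and complement the topology. The resulting graph has diameter two, which settles
every $\ell\ge2$ at once. A slightly closer look covers $\ell=1$ as well.

\begin{theorem}\label{thm:local}
For every fixed integer $\ell\ge1$, deciding whether a network allocation game
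has an $\ell$-jump stable allocation is \NP-complete, even if the topology has
diameter two and the utility functions are all binary or all single-peaked.
\end{theorem}

\begin{proof}
Membership in \NP{} is as before. Let $\psi$ be a \textsc{3SAT} formula with
$q\ge1$ variables. We may assume that its clauses are distinct and that each
consists of three literals on three different variables. (Drop tautologies and
repetitions, and while some clause $C$ is too short, replace it by $C\vee y$ and
$C\vee\bar y$ for a new variable $y$.)

Let $\varphi$ be the conjunction of two copies of $\psi$ on disjoint sets of
variables, and let $\Gamma$ be the game built from $\varphi$ in
Theorem~\ref{thm:jump}, with either choice of utilities. It has $2q+1$ agents,
and its topology $G$ consists of two disjoint copies of $G_\psi$. Our reduction
outputs the game $\Gamma'$ on the complement of $G$ with utilities
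$u_i'(t)=u_i(2q-t)$. These are again binary or single-peaked, respectively. The
complement has diameter two, since $G$ is disconnected and has an edge. An agent
with $t$ neighbors in $G$ has $2q-t$ neighbors in the complement, so every
allocation gives the same utilities in $\Gamma$ and in $\Gamma'$.

If $\psi$ is satisfiable, then $\Gamma$ has a jump stable allocation. This
allocation is jump stable, and hence $\ell$-jump stable, in $\Gamma'$.

Conversely, let $\pi$ be $\ell$-jump stable, and hence $1$-jump stable, in
$\Gamma'$. From now on, we work in $\Gamma$ and adjacency refers to $G$. The
assumption reads:
\begin{center}
$(\ast)$\quad no agent gains by jumping to a vertex that is not adjacent to that
agent's location.
\end{center}

Observe that for any two distinct vertices $r$ and $f$, some vertex is adjacent
to $r$ but not to $f$. Indeed, if $r$ belongs to the triangle of a variable, then
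$r$ is the only vertex adjacent to both other vertices of this triangle. If $r$
is a clause vertex, then it is the only vertex adjacent to all three of its
literals.

Suppose that no loner has a neighbor, so that the follower has none either. Apply
the observation to the location $r$ of a loner and the location $f$ of the
follower. The vertex it provides is empty, and the follower gains by jumping
there, contrary to $(\ast)$. Hence, some loner has a neighbor. An empty vertex
adjacent to no occupied vertex would give her a jump that violates $(\ast)$, so
the $2q+1$ occupied vertices dominate $G$. One of the two copies of $G_\psi$
contains at most $q$ of them, and these dominate that copy. As shown in the proof
of Theorem~\ref{thm:jump}, such a set yields a satisfying assignment of $\psi$.
\end{proof}

\section{Social Welfare}\label{sec:welfare}

We close with \cite[Theorem~9]{DESV}. We use the following part of the standard
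logical characterization of \W~\cite{DFR,FG}. Given a graph $G$ and a sentence
$\exists v_1\dots\exists v_n\,\theta$, where $\theta$ is a Boolean combination of
adjacencies and equalities between the variables, deciding whether $G$ satisfies
the sentence is in \W{} when parameterized by the length of the sentence. Since a
parameterized reduction may take time exponential in $n$, it can do all the
arithmetic in advance.

\begin{theorem}\label{thm:welfare}
Fix utilitarian, egalitarian, or Nash welfare. Given a game and a rational
$\zeta$, deciding whether some allocation has welfare at least $\zeta$ is
\NP-complete, and \W-complete when parameterized by $n$. This holds even if the
utilities are all binary, all linearly increasing, or all linearly decreasing.
\end{theorem}

\begin{proof}
The welfare of an allocation is computable in polynomial time, so the problem is
in \NP. For hardness, we recall the reduction of~\cite{DESV} from
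\textsc{Clique}, which is \NP-hard~\cite{Karp} and \W-hard with respect to the
clique size~\cite{DF}. Given a graph $H$ and $2\le k\le|V(H)|$, take $k$ agents
with a common utility function $u$. Either use the topology $H$, with $u(t)=t$ or
with $u$ the indicator of $t=k-1$, or use the complement of $H$ with
$u(t)=k-1-t$. Let $M>0$ be the maximum of $u$, and let $\zeta$ be $kM$, $M$, or
$M^k$, according to the welfare notion. This bound is reached exactly when every
agent has utility $M$, that is, when the agents occupy a clique of $H$.

\proofparagraph{Membership in \W.}
Call a graph $F$ on the vertex set $N=\{1,\dots,n\}$ \emph{good} if the utilities
$u_i(\deg_F(i))$ have welfare at least $\zeta$. An allocation reaches $\zeta$ if
and only if the graph joining neighboring agents is good. Hence, such an
allocation exists if and only if $G=(V,E)$ satisfies
\[
  \exists v_1\dots\exists v_n\ \Biggl(\,\bigwedge_{i<j} v_i\ne v_j\ \wedge
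  \bigvee_{F\text{ good}}\biggl(\,\bigwedge_{ij\in E(F)} v_iv_j\in E\ \wedge
  \bigwedge_{ij\notin E(F)} v_iv_j\notin E\biggr)\Biggr),
\]
where an empty disjunction is false. This sentence has length $2^{O(n^2)}$. By
testing every $F$, we construct it in time $2^{O(n^2)}$ times a polynomial in the
input size, so this is a parameterized reduction.
\end{proof}

\section{Conclusions}

One agent who seeks company, among agents who avoid it, suffices to make jump
stability hard, because the chase ends only at a dominating set. Our reductions
for jump stability use two distinct utility functions, and it is natural to ask
what happens when all agents share one. Moreover, the topologies in
Theorem~\ref{thm:local} are dense, so they do not address the question
of~\cite{DESV} about $1$-jump stability on trees for non-binary utilities.

\end{document}
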